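# The exact cost of choosing a spectral cut-off when the eigenvalues are noisy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a mildly ill-posed Gaussian inverse problem whose singular values are observed with noise. An estimator is judged by its largest excess risk over the projection oracle on an $\ell^2$ ball of radius $L$. Let $\delta$ be the relative noise level of the singular values at the largest possible oracle bandwidth $n$. We work in the regime $\sqrt{(\log n)/n}\ll\delta\ll(\log n)^{-2}$, where the operator noise is small but drives the error in the bandwidth choice. The smallest excess risk of a data-driven cut-off is then $(0.3399\ldots+o(1))L^2\delta$, and the risk hull estimator of Marteau (2009) attains it. Consequently, neither exponent in the residual term of his oracle inequality can be lowered if the leading factor is to be $1+\gamma$. In the same regime we find the exact minimax excess risk among all estimators. Its order is $L^2\delta^{(4\beta+2)/(\beta+1)}$, where $\beta$ is the degree of ill-posedness.

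*Keywords:* Minimax regret; Noisy operator; Oracle inequality; Projection estimation; Risk hull

## 1. Introduction

Consider a compact injective operator $A$ between two separable Hilbert spaces, and the observation
$$Y=Af+\varepsilon\xi ,$$
where $\xi$ is a Gaussian white noise. A projection estimator of $f$ inverts $A$ on its first $N$ singular vectors. The bandwidth $N$ has to be chosen from the data, and the benchmark is the risk of the best deterministic bandwidth, called the oracle.

For a known operator, oracle inequalities were proved by Cavalier et al. (2002) for unbiased risk estimation (URE) and by Cavalier and Golubev (2006) for risk hull minimization (RHM). Cavalier and Hengartner (2005) extended the first method to singular values observed with a noise of level $\sigma$, and Marteau (2009) extended the second. Marteau's inequality contains the residual term
$$\varepsilon^2\gamma^{-(4\beta+1)}\bigl(1+\sigma^2\|f\|^2/\varepsilon^2\bigr)^{2\beta+1},\tag{1.1}$$
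where $\gamma$ is a small free parameter. His simulations show a real loss of efficiency when $\sigma\|f\|/\varepsilon$ is large. He expects such limitations to affect every bandwidth choice, and he asks for methods that account for the operator noise.

The lower bounds for noisy operators in Efromovich and Koltchinskii (2001), Hoffmann and Reiß (2008) and Johannes and Schwarz (2013) concern rates of convergence. They do not detect an excess risk of smaller order than the oracle risk. The oracle bounds of Johannes and Loizeau (2021) for aggregated projections also hold only up to a constant factor. In direct problems, selection is known to be worse than aggregation (Juditsky et al., 2008), and the excess risk for ordered smoothers was bounded by Kneip (1994) and Bellec and Yang (2020). These works involve no operator noise.

In this paper we compute the minimax excess risk, with its constant, in the situation singled out by Marteau. We assume that $\sigma^2\|f\|^2/\varepsilon^2$ may be large and that the relevant singular values are still well estimated; see condition (H) below. Among bandwidth choices, RHM cannot be improved, even by a constant factor. Its excess risk is linear in $\sigma$, although the variance added by the operator noise is quadratic in $\sigma$. The proof rests on a sharp inequality for the minimizer of a Gaussian random walk with an arbitrary drift. We then show that a convex combination of slightly shrunk projections removes the linear term and is asymptotically minimax among all estimators.

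Section 2 describes the model and the estimators, and Section 3 states the results. Section 4 collects the lemmas, and Section 5 contains the proofs.

## 2. Bandwidth choice with a noisy operator

### 2.1. Statement of the problem

The singular vectors of $A$ are known. In these bases the data are
$$y_k=b_k\theta_k+\varepsilon\xi_k,\qquad x_k=b_k+\sigma\zeta_k,\qquad k\ge1,$$
where the $\xi_k,\zeta_k$ are independent standard Gaussian variables and $\varepsilon,\sigma$ are known. Fix $\beta>0$ and $0<d_0<d_1$. The singular values belong to
$$\mathcal B=\{b:\ d_0k^{-\beta}\le b_k\le d_1k^{-\beta}\text{ for all }k\}.$$

Put $v_k=\varepsilon^2b_k^{-2}$ and $V_N=\sum_{k\le N}v_k$. When $b$ is known, the projection estimator with bandwidth $N\ge0$ has risk
$$R(\theta,N)=\sum_{k>N}\theta_k^2+V_N .$$
The oracle $N_0$ is the smallest minimizer of $R(\theta,\cdot)$. The *regret* of an estimator $\bar\theta$ is
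$$\operatorname{Reg}(\bar\theta)=\sup_{b\in\mathcal B,\ \|\theta\|\le L}\bigl\{\mathbb E\|\bar\theta-\theta\|^2-R(\theta,N_0)\bigr\}.$$

Three quantities govern the problem:
$$n=\Bigl(\frac{(2\beta+1)d_1^2L^2}{\varepsilon^2}\Bigr)^{1/(2\beta+1)},\qquad \delta=\frac{\sigma n^\beta}{d_0},\qquad S=\frac{\sigma^2L^2}{\varepsilon^2}\asymp n\delta^2 .$$
We have
$$V_N\ge L^2(N/n)^{2\beta+1}.\tag{2.1}$$
Since $V_{N_0}\le R(\theta,0)\le L^2$, this gives $N_0\le n$. Moreover $\delta_k:=\sigma/b_k\le\delta$ for $k\le n$.

The parameters $\varepsilon,\sigma,L$ may vary in any way such that
$$n\to\infty,\qquad S/\log n\to\infty,\qquad \delta\log^2n\to0.\tag{H}$$
For fixed $L$ and $\varepsilon\to0$, this means
$$\varepsilon\sqrt{\log(1/\varepsilon)}\ll\sigma\ll\varepsilon^{2\beta/(2\beta+1)}\log^{-2}(1/\varepsilon).$$
Condition (H) also holds when $\sigma=\varepsilon\to0$ and $L=\varepsilon^{-a}$ with $0<a<1/(2\beta)$.

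### 2.2. Data-driven choices for the bandwidth

Set $z_k=y_k/x_k$, $w_k=\varepsilon^2/x_k^2$ and $\hat\theta^N=(z_k\mathbf 1_{\{k\le N\}})_k$. A *bandwidth rule* is any integer-valued function $\hat N\ge0$ of $(x,y)$. It may be randomized, and it may depend on $\varepsilon,\sigma,L$ and $\mathcal B$.

Marteau's rule uses the stopping index
$$M=\min\{k:\ |x_k|\le\sigma\log^{3/2}(1/\sigma)\}-1 .$$
He also caps $M$ at a deterministic level. Any cap larger than $3n$ leaves our arguments unchanged. Define
$$U(N)=\sum_{k\le N}(2w_k-z_k^2),\qquad U_0(N,x)=\inf\{t>0:\ \mathbb E_x\tilde\eta_N\mathbf 1_{\{\tilde\eta_N\ge t\}}\le\varepsilon^2\},$$
where $\tilde\eta_N=\sum_{k\le N}w_k(\xi_k^2-1)$ and $\mathbb E_x$ is the expectation given $x$. The RHM estimator is $\theta^\star=\hat\theta^{N^\star}$, with
$$N^\star=\arg\min_{0\le N\le M}\{U(N)+(1+\alpha)U_0(N,x)\}.$$
We allow any fixed $\alpha\ge-1$. The value $\alpha=-1$ gives URE.

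Let $R_\alpha(\theta,N)=R(\theta,N)+(1+\alpha)U_0(N,b)$. For $\alpha>1$ and $\sigma=O(\varepsilon)$, Theorem 1 of Marteau (2009) bounds the risk of $\theta^\star$ by
$$(1+\varphi_\sigma(\gamma))\inf_NR_\alpha(\theta,N)+\Gamma(\theta)+\Omega$$
plus a multiple of (1.1). Here $\varphi_\sigma(\gamma)\to0$ as $\gamma,\sigma\to0$. We need only two properties of the other terms. First, $\Gamma(\theta)=0$ when the minimizer of $R_\alpha$ is smaller than $M_0=\min\{k:b_k\le\sigma\log^2(1/\sigma)\}$. Second, $\Omega/(1+\|\theta\|^2)$ tends to zero faster than every power of $\sigma$.

### 2.3. Beyond the choice of a bandwidth

Let $\lambda_N=\sigma^2N^{2\beta}/d_0^2$, and consider the filters
$$h_k^N=\Bigl(1-\sqrt{(\lambda_N-\sigma^2x_k^{-2})_+}\Bigr)_+\mathbf 1_{\{k\le N\}},\qquad 0\le N\le M .$$
For a filter $h$, write $hz=(h_kz_k)_k$ and
$$\mathcal U(h)=\sum_k(h_k^2z_k^2-2h_kz_k^2+2h_kw_k).$$
We combine the filters by $Q$-aggregation (Dai et al., 2012; Bellec, 2018). For a probability vector $\pi$ on $\{0,\dots,M\}$, let $h^\pi=\sum_N\pi_Nh^N$. Define
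$$\tilde\theta=h^{\hat\pi}z,\qquad \hat\pi\in\arg\min_\pi\Bigl\{\mathcal U(h^\pi)+\sum_N\pi_N\,\mathcal U(h^N)\Bigr\}.\tag{2.2}$$
This estimator uses $\beta$ and $d_0$, but not $L$ or $d_1$.

## 3. Theoretical results

### 3.1. Main results

Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function, and let $Q=1-\Phi$. Set
$$\kappa=\max_{t}\,tQ(t)=0.16997\ldots$$
The maximum is attained at $u=0.7517\ldots$, and $q:=Q(u)=0.2260\ldots$. The constant $\kappa$ is familiar from the minimax regret choice between two Gaussian alternatives (see Tetenov, 2012).

**Theorem 1.** *Assume (H) and fix $\alpha\ge-1$. Then*
$$\inf_{\hat N}\operatorname{Reg}(\hat\theta^{\hat N})=(2\kappa+o(1))L^2\delta\qquad\text{and}\qquad\operatorname{Reg}(\theta^\star)=(2\kappa+o(1))L^2\delta,$$
*where the infimum is over all bandwidth rules.*

For a given bandwidth $N\le n$, replacing $b_k$ by $x_k$ adds a variance of order at most $L^2\delta^2$. To choose the bandwidth, however, one has to compare sums of the $\theta_k^2$ with sums of the $v_k$. Each $\theta_k^2$ is known only up to a relative error $2\delta_k\zeta_k$, and this produces the larger term $L^2\delta$.

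**Corollary 1.** *Let $\sigma=\varepsilon$, and fix $\alpha\ge-1$ and $C,a,a'\ge0$. Suppose that for all small $\gamma$ and $\varepsilon$ there is a bandwidth rule such that, for all $b\in\mathcal B$ and $\theta\in\ell^2$,*
$$\mathbb E\|\hat\theta^{\hat N}-\theta\|^2\le(1+\gamma)\inf_NR_\alpha(\theta,N)+\frac{C\varepsilon^2}{\gamma^{a}}\Bigl(1+\frac{\sigma^2}{\varepsilon^2}\|\theta\|^2\Bigr)^{a'}+\Gamma(\theta)+\Omega .$$
*Then $a\ge4\beta+1$ and $a'\ge2\beta+1$.*

These are the two exponents in (1.1). We fix the leading factor at $1+\gamma$ because the power of $\gamma$ has no intrinsic meaning when $\varphi_\sigma(\gamma)$ is left unspecified.

For the second theorem, let $F(s)=s\sqrt{1-s}$. For $t\in[0,1]$, let $\psi(t)$ be whichever of $(d_0/d_1)^2t^{2\beta}$ and $t^{2\beta}$ gives the smaller value of $F$. It is the first up to some point of $(0,1)$ and the second afterwards. Define
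$$I=\int_0^1F(\psi(t))\,dt,\qquad N_*=\Bigl(\frac{\beta d_0\,\sigma L^2}{(3\beta+1)I\varepsilon^2}\Bigr)^{1/(\beta+1)},\qquad\lambda_*=\frac{\sigma^2N_*^{2\beta}}{d_0^2}.$$
Then $N_*\asymp n\delta^{1/(\beta+1)}$ and $\lambda_*\asymp\delta^{(4\beta+2)/(\beta+1)}$.

**Theorem 2.** *Assume (H), and let $\tilde\theta$ be defined by (2.2). Then*
$$\inf_{\bar\theta}\operatorname{Reg}(\bar\theta)=\Bigl(\frac{\beta+1}{3\beta+1}+o(1)\Bigr)L^2\lambda_*\qquad\text{and}\qquad\operatorname{Reg}(\tilde\theta)=\Bigl(\frac{\beta+1}{3\beta+1}+o(1)\Bigr)L^2\lambda_*,$$
*where the infimum is over all estimators.*

### 3.2. Conclusion

Under (H), no change of penalty or stopping rule can improve the leading term of the regret of RHM. A large gain is available if one gives up the sharp cut-off. For $\beta=1$, the regret falls from order $L^2\delta$ to order $L^2\delta^3$.

Condition (H) excludes bounded $S$, and in particular the case where $\sigma=O(\varepsilon)$ and $L$ is fixed. We do not determine the constants there. As in Marteau (2009), the sequences in $\mathcal B$ need not be monotone. The lower bound of Theorem 1 uses only decreasing sequences, so that theorem also holds for ordered singular values. We make no such claim for the lower bound of Theorem 2.

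## 4. Technical lemmas

### 4.1. The minimizer of a Gaussian random walk

In this subsection $Z,Z_1,Z_2,\dots$ are independent standard Gaussian variables, and $m=Q/\phi$ is the Mills ratio. We use the following classical facts on $[0,\infty)$: the functions $m(t)$ and $1/m(t)-t$ decrease, and $tm(t)$ increases to $1$.

**Lemma 1.**

(i) *For all real $p,t$, $\ pQ(p-t)\le\kappa+qt+t^2/8$.*

(ii) *For $p\ge u$, $\ Q(p)\{\Phi(p)-p\phi(p)\}\le0.49\,\phi(p)$.*

(iii) *For $p\ge u$ and $r>0$, $\ p\,P(Z_1\ge p>Z_1+rZ_2)\le0.0966\,(1+r-\sqrt{1+r^2})$.*

(iv) *Let $g$ be bounded and nondecreasing, $p>0$ and $s\ge s_0=p/u$. Then*
$$\mathbb E[g(sZ)\mid sZ<p]\le\mathbb E[g(s_0Z)\mid s_0Z<p].$$

**Proof.** (i) The function $v\mapsto vQ^{-1}(v)$ has its maximum $\kappa$ at $v=q$. Its second derivative at $v=Q(z)$ is $-(2-zm(z))/\phi(z)$. This is at most $-4$, because $zm(z)+4\phi(z)\le2$. The last inequality is clear for $z\le0$. For $z\ge0$ it follows from monotonicity and the values at the endpoints:

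| $z$ in | $[0,0.3]$ | $[0.3,0.5]$ | $[0.5,0.75]$ | $[0.75,1]$ | $[1,\infty)$ |
|---|---|---|---|---|---|
| $zm(z)\le$ | 0.31 | 0.44 | 0.57 | 0.66 | 1 |
| $4\phi(z)\le$ | 1.60 | 1.53 | 1.41 | 1.21 | 0.97 |

With $v=Q(p-t)$, we obtain $pQ(p-t)\le\kappa-2(v-q)^2+tv\le\kappa+qt+t^2/8$.

(ii) The function $\Phi(p)-p\phi(p)=\mathbb E[Z^2;Z<p]$ increases. On $[u,1.1]$, $[1.1,1.65]$ and $[1.65,\infty)$, it is at most $0.625$, $0.782$ and $1$ respectively. On the same intervals, $m$ is at most $0.752$, $0.623$ and $0.484$.

(iii) Write $Z_1=p+\rho\sin t$ and $Z_2=-\rho\cos t$. The probability equals
$$\frac{e^{-p^2/2}}{2\pi}\int_0^{\arctan r}\{1-p\sin t\;m(p\sin t)\}\,dt .$$
Since $1/m(v)\le v+0.8$, the integrand multiplied by $p$ is at most
$$\frac{0.8\,p}{0.8+p\sin t}\le\frac{\max(p,0.8)}{1+\sin t}.$$
For $p\ge u$ we have $\max(p,0.8)e^{-p^2/2}\le e^{-1/2}\le2\pi\times0.0966$. Finally, the integral of $1/(1+\sin t)$ over $[0,\arctan r]$ is $1+r-\sqrt{1+r^2}$.

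(iv) The conditional density of $sZ$ at the endpoint $p$ is $p^{-1}t\phi(t)/\Phi(t)$, where $t=p/s\le u$. This increases in $t$ on $(0,u]$. Indeed, its logarithmic derivative is $1/t-t-\phi(t)/\Phi(t)$, where $1/t>1.3$ and the increasing function $t+\phi(t)/\Phi(t)$ is below $1.2$.

The ratio of the conditional densities of $sZ$ and $s_0Z$ is therefore at most $1$ at $p$. It has the form $ce^{c'w^2}$ with $c'\ge0$, so it exceeds $1$ only on a left half-line. The first law is thus stochastically smaller than the second. $\square$

Given $s_1,\dots,s_\nu\ge0$, set $W_j=\sum_{i\le j}s_iZ_i$, with $W_0=0$.

**Lemma 2.** *Assume that all $s_i>0$ and that $0\le p_1\le\dots\le p_\nu$. Let $T=\min\{j\ge1:W_j\ge p_j\}$, with $\min\emptyset=\infty$. Then*
$$\mathbb E[p_T;\,T\le\nu]\le\kappa\,\mathbb E\sum_{i\le T\wedge\nu}s_i .$$

**Proof.** Define bounded functions backwards by $g_\nu=0$ and
$$f_j(w)=p_j\mathbf 1_{\{w\ge p_j\}}+g_j(w)\mathbf 1_{\{w<p_j\}},\qquad g_{j-1}(w)=\mathbb Ef_j(w+s_jZ)-\kappa s_j .$$
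Thus $g_j(w)$ is the difference between the two sides of the inequality for the walk started from $w$ at time $j$. We prove $g_0(0)\le0$ by induction on $\nu$. For $\nu=1$ this is the definition of $\kappa$. Let $\nu\ge2$. By continuity we may assume $p_1>0$.

*Step 1: monotonicity.* For $j\ge1$, apply the induction hypothesis to the levels $p_i-p_j$, $i>j$. It gives $g_j(p_j)\le p_j$. A backward induction then shows that $g_j$ and $f_j$ are nondecreasing for all $j\ge1$.

*Step 2: reduction to $p_1\ge us_1$.* We have
$$g_0(0)=p_1Q(p_1/s_1)-\kappa s_1+\mathbb E[g_1(s_1Z);\,s_1Z<p_1].$$
The first two terms have a nonpositive sum, which is zero when $s_1=p_1/u$. If the lemma holds for this value of $s_1$, the last term is nonpositive there. By Lemma 1(iv), it stays nonpositive for all larger $s_1$.

After scaling, we may therefore assume $s_1=1$ and $p:=p_1\ge u$. Write $r=s_2$ and $\tau=\sqrt{1+r^2}$.

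*Step 3: merging the first two steps.* Let $H(t)=\mathbb E[f_2(W_2);W_2<t]$. By Step 1, $H$ is a convex function of $\Phi(t/\tau)$, and $H(-\infty)=0$. The variable $X=\tau^2(p-W_1)+W_2$ is independent of $W_2$, and $\{W_1<p\}=\{W_2<X\}$. Hence
$$g_0(0)=pQ(p)-\kappa-\kappa r\Phi(p)+\mathbb EH(X).\tag{4.1}$$
Apply the induction hypothesis to the steps $(s,s_3,\dots,s_\nu)$ and the levels $(t,p_3,\dots,p_\nu)$. This gives
$$tQ(t/s)+\mathbb E[g_2(sZ);\,sZ<t]\le\kappa s\qquad(s>0,\ 0\le t\le p_2).\tag{4.2}$$
Taking $s=\tau$, and using $f_2=p_2$ on $[p_2,\infty)$, we obtain
$$H(t)\le\kappa\tau-\min(t,p_2)\,Q(t/\tau)\qquad(t\ge0).\tag{4.3}$$

*Step 4: the case $(1+r+\tau)Q(p)\le0.86$.* For every real $t$,
$$H(t)\le\kappa\tau-pQ\bigl(\max(t,p)/\tau\bigr).$$
For $t\ge p$ this follows from (4.3). For $t<p$ it follows from $H(t)\le\max(0,H(p))$, since the right-hand side is nonnegative. Therefore
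$$\mathbb EH(X)\le\kappa\tau-pP(W_1\ge p,\,W_2\ge p),$$
and (4.1) gives
$$g_0(0)\le pP(W_1\ge p>W_2)+\kappa rQ(p)-\kappa(1+r-\tau).$$
Since $2r=(1+r-\tau)(1+r+\tau)$, Lemma 1(iii) yields
$$g_0(0)\le(1+r-\tau)(0.0966-0.57\kappa)\le0 .$$

*Step 5: the case $(1+r+\tau)Q(p)>0.86$.* As $Q(p)\le q$, we must have $r>1.2$. Then $1+r+\tau\le3.136\,r$, so that $1/(8r)\le0.457\,Q(p)$.

Let $p'=\min(p_2,u\tau)$. We claim that $H(p')\le0$ and $H(\infty)\le p'Q(p'/\tau)$. If $p'=u\tau$, both bounds follow from (4.3). If $p'=p_2$, the first follows from (4.2) with $t=p_2$ and $s=p_2/u$, together with Lemma 1(iv). The second then holds because $H(\infty)=H(p_2)+p_2Q(p_2/\tau)$.

By convexity, $H(t)\le p'\{Q(p'/\tau)-Q(t/\tau)\}_+$ for all $t$. Conditioning on $W_1$ and using Lemma 1(i), we get
$$\mathbb EH(X)\le p'P(W_1<p,\,W_2\ge p')\le\mathbb E\Bigl[\kappa r+qW_1+\frac{W_1^2}{8r};\,W_1<p\Bigr].$$
By (4.1) and Lemma 1(ii),
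$$g_0(0)\le-q\phi(p)+\frac{\Phi(p)-p\phi(p)}{8r}\le(0.457\times0.49-q)\,\phi(p)\le0.\qquad\square$$

**Lemma 3.** *Let $c_0,\dots,c_\nu$ be real numbers, and let $\hat\jmath$ minimize $c_j-W_j$. Then*
$$\mathbb Ec_{\hat\jmath}\le\min_jc_j+\kappa\sum_is_i.\tag{4.4}$$
*More generally, suppose that a random index $\tilde\jmath$ satisfies $c_{\tilde\jmath}-W_{\tilde\jmath}\le\min_j(c_j-W_j)+\Delta$ for a random variable $\Delta\ge0$. Then, for $0<\eta<1$,*
$$\mathbb Ec_{\tilde\jmath}\le\min_jc_j+\frac{\kappa}{1-\eta}\sum_is_i+\frac{\mathbb E\Delta}{\eta}.\tag{4.5}$$

The constant in (4.4) is attained for $\nu=1$ and $c_1-c_0=us_1$.

**Proof.** Among indices joined by zero steps, keep only one with the smallest $c_j$. We may thus assume that all $s_i>0$, so that minimizers are almost surely unique. We use induction on $\nu$, the case $\nu=0$ being trivial. Normalize so that $\min_jc_j=c_{j_0}=0$.

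Suppose that $0<j_0<\nu$. Then $\hat\jmath$ is the minimizer over $\{0,\dots,j_0\}$ or the minimizer over $\{j_0,\dots,\nu\}$. Since $c\ge0$, it suffices to add the bounds for these two shorter walks.

Otherwise, after reversing time if necessary, $j_0=0$. Set $p_j=\min_{i\ge j}c_i$, and define $T$ as in Lemma 2. Let $\hat\jmath_k$ be the minimizer over $\{k,\dots,\nu\}$. It depends only on $Z_{k+1},\dots,Z_\nu$, so it is independent of $\{T=k\}$.

If $\hat\jmath\ge1$, then $W_{\hat\jmath}\ge c_{\hat\jmath}\ge p_{\hat\jmath}$. In that case $T\le\hat\jmath$ and $\hat\jmath=\hat\jmath_T$. The induction hypothesis and Lemma 2 now give
$$\mathbb Ec_{\hat\jmath}\le\sum_{k=1}^\nu P(T=k)\Bigl(p_k+\kappa\sum_{i>k}s_i\Bigr)\le\kappa\sum_is_i .$$

For (4.5) we use the discounting argument of mechanism design, usually attributed to Nisan. Let $j'$ minimize $(1-\eta)c_j-W_j$. Adding the inequalities that compare $j'$ and $\tilde\jmath$ in the two problems gives $c_{\tilde\jmath}\le c_{j'}+\Delta/\eta$. It remains to apply (4.4) to $j'$. $\square$

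### 4.2. Expansions in the sequence model

From now on (H) holds and $n$ is large. All bounds are uniform in $b\in\mathcal B$ and $\|\theta\|\le L$. The constants $c,C$ depend only on $\beta,d_0,d_1,\alpha$ and on an auxiliary number $\eta$, when one has been fixed. An event is *negligible* if its probability is $O(n^{-a})$ for every $a$.

We use two standard concentration bounds. Each holds with probability at least $1-Ce^{-l}$, for $l\ge1$.

* For real weights $\mu_k$, we have $|\sum_k\mu_k(\xi_k^2-1)|\le C(\|\mu\|_2\sqrt l+\|\mu\|_\infty l)$ (Laurent and Massart, 2000).
* If a Gaussian vector has independent coordinates with variances at most $v$, its norm is within $C\sqrt{vl}$ of its root mean square.

Set $a_k=b_k/x_k$, $\bar M=\lceil\sigma^{-1/\beta}\rceil$ and
$$\mathcal G=\{|\zeta_k|\le\log n\text{ for all }k\le\bar M\}.$$
Condition (H) implies $\log(1/\sigma)\asymp\log n$ and $n\ll\bar M\le n^C$. In particular, $\mathcal G^c$ is negligible.

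**Lemma 4.** *On $\mathcal G$, we have $2n\le M<\bar M$, $\max_{k\le M}|a_k-1|=o(1)$ and $\lambda_M=o(1)$. A negligible event contributes $O(L^2n^{-a})$, for every $a$, to the risks of $\theta^\star$ and $\tilde\theta$.*

**Proof.** For $k\le3n$ we have $b_k\ge c\sigma/\delta\gg\sigma\log^2n$, whereas $b_{\bar M}\le d_1\sigma$. This locates $M$. For $k\le M$,
$$|a_k-1|=\sigma|\zeta_k|/|x_k|\le C\log^{-1/2}n .$$
It follows that $d_1M^{-\beta}\ge b_M\ge c\sigma\log^{3/2}n$, so $\lambda_M=o(1)$.

Both estimators have the form $hz$, with $0\le h_k\le\mathbf 1_{\{k\le M\}}$. Since $|x_k|\ge\sigma$ for $k\le M$, their loss is at most
$$L^2+\sum_{k\le M}(z_k-\theta_k)^2\le L^2+2\sum_{k\le M}\Bigl(\frac{L^2}{S}\xi_k^2+\theta_k^2\zeta_k^2\Bigr).$$
The indices $k\ge\bar M$ trigger the stopping rule independently, each with probability at least $1/2$. Hence $\mathbb EM^2\le n^C$, and the second moment of the loss is at most $L^4n^C$. The Cauchy–Schwarz inequality concludes the proof. $\square$

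Write $\ell(N)=\|\hat\theta^N-\theta\|^2$ and $W_N=-2\sum_{k\le N}\theta_k^2\delta_k\zeta_k$.

**Lemma 5.** *There is a random variable $\Delta\ge0$ with $\mathbb E\Delta=o(L^2\delta)$ such that, on $\mathcal G$ and for all $N\le2n$,*
$$|\ell(N)-R(\theta,N)|\le\Delta,\qquad\bigl|U(N)+\|\theta\|^2-R(\theta,N)+W_N\bigr|\le\Delta .$$
*Moreover, on $\mathcal G$, both $U_0(N,x)$ and $U_0(N,b)$ are $o(L^2\delta)$, uniformly in $N\le2n$.*

**Proof.** For $k\le2n$ we have $v_k\le CL^2/n$ and $\delta_k\le C\delta$. Put
$$\omega_k=\delta_k\zeta_k,\qquad\chi_k=2\theta_k\sqrt{v_k}\,\xi_k+v_k(\xi_k^2-1).$$
On $\mathcal G$, we have $a_k^2=1-2\omega_k+O(\omega_k^2)$. Also $z_k=a_k(\theta_k+\sqrt{v_k}\,\xi_k)$ and $z_k-\theta_k=a_k(\sqrt{v_k}\,\xi_k-\omega_k\theta_k)$. Therefore
$$2w_k-z_k^2=v_k-\theta_k^2+2\omega_k\theta_k^2-\bigl[2\omega_kv_k+(1-2\omega_k)\chi_k\bigr]+r_k,$$
$$(z_k-\theta_k)^2=v_k+\bigl[(1-2\omega_k)(v_k\xi_k^2-2\omega_k\theta_k\sqrt{v_k}\,\xi_k)-v_k\bigr]+r_k',$$
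where $|r_k|+|r_k'|\le C\omega_k^2(\theta_k^2+v_k+v_k\xi_k^2)$.

In each line, the bracketed terms are independent and centred, with variances at most $Cv_k(v_k+\theta_k^2)$. By Doob's inequality we can choose $\Delta$ with
$$\mathbb E\Delta\le CL^2(n^{-1/2}+\delta^2)=o(L^2\delta).$$

For the penalty, take $l=(4\beta+3)\log n$ and $t=CL^2\sqrt{l/n}$. On $\mathcal G$, the Cauchy–Schwarz inequality and the first concentration bound give
$$\mathbb E_x\tilde\eta_N\mathbf 1_{\{\tilde\eta_N\ge t\}}\le CL^2e^{-l/2}\le\varepsilon^2 .$$
Thus $U_0(N,x)\le t$, and $t=o(L^2\delta)$ by (H). The same argument applies with $b$ in place of $x$. $\square$

The last lemma is the basic inequality of $Q$-aggregation (Bellec, 2018, Proposition 3.2). We repeat its short proof in our notation.

**Lemma 6.** *Suppose that $N_0\le M$. Then $\|\tilde\theta-\theta\|^2\le\|h^{N_0}z-\theta\|^2+\max_{N\le M}X_N$, where, with $e=h^N-h^{N_0}$,*
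$$X_N=2\sum_ke_k\{z_k(z_k-\theta_k)-w_k\}-\tfrac12\|ez\|^2 .$$

**Proof.** At $\hat\pi$, the derivative of the criterion in (2.2) towards the vertex $N_0$ is nonnegative. Since $\mathcal U$ is quadratic, this reads
$$\mathcal U(h^{\hat\pi})-\mathcal U(h^{N_0})\le-\tfrac12\sum_N\hat\pi_N\|(h^N-h^{N_0})z\|^2 .$$
Combine it with the identity
$$\|hz-\theta\|^2=\|\theta\|^2+\mathcal U(h)+2\sum_kh_k\{z_k(z_k-\theta_k)-w_k\}.\qquad\square$$

## 5. Proofs of the main results

### 5.1. Proof of Theorem 1

*Upper bound.* Fix $0<\eta<1$, and let $K=\lfloor(1+\eta)n\rfloor$. For $N>K$, (2.1) gives $V_N\ge(1+\eta)L^2$. We also have $\max_{k\le N}v_k\le CV_N/n$. By concentration, outside a negligible event,
$$\sum_{k\le N}(\theta_k+\sqrt{v_k}\,\xi_k)^2\le L^2+(1+o(1))V_N\qquad\text{for all }K<N\le\bar M .$$
Let $\mathcal G'$ be the part of $\mathcal G$ where this holds. On $\mathcal G'$, Lemma 4 gives
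$$U(N)\ge(1-o(1))V_N-L^2>0\qquad\text{for }K<N\le M .$$
The penalty is nonnegative, and the criterion vanishes at $N=0$. Hence $N^\star\le K$ on $\mathcal G'$.

By Lemma 5, on $\mathcal G'$ the index $N^\star$ minimizes $R(\theta,N)-W_N$ over $N\le K$, up to an error $2\Delta+o(L^2\delta)$. Apply (4.5) with $c_N=R(\theta,N)$ and $s_k=2\theta_k^2\delta_k$. We take $\tilde\jmath=N^\star$ on $\mathcal G'$, and an exact minimizer elsewhere. With Lemmas 4 and 5, this yields
$$\mathbb E\|\theta^\star-\theta\|^2\le R(\theta,N_0)+\frac{2\kappa}{1-\eta}\sum_{k\le K}\theta_k^2\delta_k+o(L^2\delta).$$
The sum is at most $(1+\eta)^\beta L^2\delta$. Let $\eta\to0$.

*Lower bound.* Now let $K=\lfloor(1-\eta)n\rfloor$ and $\bar b=d_0K^{-\beta}+u\sigma$. Define two decreasing sequences in $\mathcal B$ by
$$b_k^\pm=d_1k^{-\beta}\ \ (k<K),\qquad b_K^\pm=\bar b\pm u\sigma,\qquad b_k^\pm=d_0k^{-\beta}\ \ (k>K).$$
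They share the value $V:=V_{K-1}\sim(1-\eta)^{2\beta+1}L^2$. Let $\theta^\pm$ have the single nonzero coordinate $\theta_K^\pm=\sqrt V\,\bar b/b_K^\pm$. Then $\|\theta^\pm\|\le L$, and
$$(\theta_K^\pm)^2=V\mp(2u+o(1))(1-\eta)^{3\beta+1}L^2\delta .$$

The oracle risk is at most $\min\{(\theta_K^\pm)^2,\ V+CL^2/n\}$. If $\hat N<K$, the loss is at least $(\theta_K^\pm)^2$. If $\hat N\ge K$, the loss is at least $\ell(K)$, which is at least $V-\Delta$ on $\mathcal G$. Averaging over the two hypotheses, we find
$$\operatorname{Reg}(\hat\theta^{\hat N})\ge u(1-\eta)^{3\beta+1}L^2\delta\,\bigl\{P_+(\hat N\ge K)+P_-(\hat N<K)\bigr\}-o(L^2\delta).$$

The sequence $y$ has the same law under both hypotheses. The laws of the data differ only through $x_K\sim\mathcal N(\bar b\pm u\sigma,\sigma^2)$. By the Neyman–Pearson lemma, the two probabilities sum to at least $2Q(u)$. Since $uQ(u)=\kappa$, letting $\eta\to0$ completes the proof. $\square$

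### 5.2. Proof of Corollary 1

Given $\gamma$ and $S$, take $L^2=S$ and choose $\sigma=\varepsilon$ so that $\delta=\gamma/\kappa$. Then $n\asymp S/\gamma^2$. We use two sequences, and both satisfy (H):

* $\gamma\to0$ with $S=\log^2(1/\gamma)$;
* $S\to\infty$ with $\gamma=\log^{-3}S$.

Let $\|\theta\|\le L$. By (2.1), the minimizer of $R_\alpha$ is at most $n$, and $n<M_0$ by (H). So $\Gamma(\theta)=0$. Also $\Omega=o(\gamma L^2)$, and Lemma 5 gives
$$(1+\gamma)\inf_NR_\alpha(\theta,N)\le R(\theta,N_0)+(1+o(1))\gamma L^2 .$$
By Theorem 1, the regret of any rule is at least $(2-o(1))\gamma L^2$. The assumed inequality therefore forces
$$\gamma^{-a}S^{a'}\ge c\,\gamma L^2/\varepsilon^2\ge c\,\gamma^{-(4\beta+1)}S^{2\beta+1}.$$
The first sequence gives $a\ge4\beta+1$, and the second gives $a'\ge2\beta+1$. $\square$

### 5.3. Proof of Theorem 2

Set $G(N)=\varepsilon^2\sigma^{-2}\lambda_N^{3/2}N$. The definition of $N_*$ is equivalent to
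$$(3\beta+1)\,I\,G(N_*)=\beta\lambda_*L^2.\tag{5.1}$$
Let $l=\sqrt{S\log n}$. Under (H), we have $\log n\ll l\ll S\ll N_*\ll n$ and $\lambda_*\ge cn^{-2}$. By Lemma 4, negligible events can be ignored in the upper bound.

*Upper bound: the cost of aggregation.* Condition on $x$ in $\mathcal G$. Then $z_k\sim\mathcal N(a_k\theta_k,w_k)$, and the filters are deterministic. For $N\le M$ with $N\ne N_0$, put
$$e=h^N-h^{N_0},\qquad N'=N\vee N_0,\qquad\bar v=\varepsilon^2N'^{\,2\beta},\qquad D^2=\sum_ke_k^2(a_k^2\theta_k^2+w_k).$$
Outside a negligible event, for all such $N$,
$$\bigl|\,\|ez\|-D\bigr|\le C\sqrt{\bar vl},\qquad\sum_ke_k\{z_k(z_k-a_k\theta_k)-w_k\}\le C\bigl(D\sqrt{\bar vl}+\bar vl\bigr),\tag{5.2}$$
and also $\sum_{k\le N_0}z_k^2\le CL^2$. For $N\wedge N_0<k\le N'$, we have $|e_k|\ge1-\sqrt{\lambda_M}\ge1/2$. Consequently,
$$D^2\ge c\,\bar v\,|N-N_0|.\tag{5.3}$$

To bound $X_N$, it remains to control $\sum_ke_kz_k(a_k-1)\theta_k$. By Lemma 4 and the Cauchy–Schwarz inequality, the indices $k>N\wedge N_0$ contribute $o(D)\|ez\|$.

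For the other indices, $e_k^2\le|\lambda_N-\lambda_{N_0}|$. Moreover, by (5.3),
$$L^2|\lambda_N-\lambda_{N_0}|\le C\sigma^2L^2N'^{\,2\beta-1}|N-N_0|\le C(S/N')D^2 .$$
Let $B^2=\sum_{k\le N_0}(a_k-1)^2\theta_k^2$, which is zero if $N_0=0$. The indices $k\le N\wedge N_0$ then contribute at most $B\min\{\|ez\|,\ CD\sqrt{S/N_0}\}$. Together with (5.2), this gives
$$X_N\le-\tfrac14D^2+C\bar vl+C\min(1,S/N_0)\,B^2 .$$

By (5.3), the first two terms have a negative sum unless $|N-N_0|\le Cl$. Their sum is therefore at most $C\varepsilon^2l(N_0+l)^{2\beta}$. We also have $\mathbb E[B^2;\mathcal G]\le C\lambda_{N_0}L^2$. Recall that $\lambda_NL^2=\varepsilon^2SN^{2\beta}/d_0^2$ and $l\ll S\ll N_*$. Treating $N_0\le\sqrt{SN_*}$ and $N_0>\sqrt{SN_*}$ separately, we deduce from Lemma 6 that
$$\mathbb E\|\tilde\theta-\theta\|^2\le\mathbb E\bigl[\|h^{N_0}z-\theta\|^2;\mathcal G\bigr]+o\bigl((\lambda_{N_0}+\lambda_*)L^2\bigr).\tag{5.4}$$

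*Upper bound: the risk of the oracle filter.* Write $\lambda=\lambda_{N_0}\le\delta^2$. For $k\le N_0$ we have $\delta_k^2\le\lambda$, and we set $t_k=\sqrt{\lambda-\delta_k^2}$. Since $\delta\log^2n\to0$, we have, uniformly on $\mathcal G$,
$$h_k^{N_0}a_k=1-t_k-\delta_k\zeta_k+o(\sqrt\lambda).$$
Given $x$, the risk in coordinate $k$ is $(h_k^{N_0}a_k-1)^2\theta_k^2+(h_k^{N_0}a_k)^2v_k$. Now $\mathbb E(t_k+\delta_k\zeta_k)^2=\lambda$ and $\sqrt\lambda\,V_{N_0}\le G(N_0)$. Hence
$$\mathbb E\bigl[\|h^{N_0}z-\theta\|^2;\mathcal G\bigr]\le R(\theta,N_0)+(1+o(1))\lambda L^2-2\sum_{k\le N_0}v_kt_k+o(G(N_0)).$$

The ratio $\delta_k^2/\lambda$ lies between $(d_0/d_1)^2(k/N_0)^{2\beta}$ and $(k/N_0)^{2\beta}$. As $F$ is concave,
$$v_kt_k=\varepsilon^2\sigma^{-2}\lambda^{3/2}F(\delta_k^2/\lambda)\ge\frac{G(N_0)}{N_0}F\bigl(\psi(k/N_0)\bigr).$$
If $N_0\ge\sqrt{N_*}$, these terms sum to at least $(I-o(1))G(N_0)$. Otherwise $G(N_0)=o(\lambda_*L^2)$. In both cases, with $t=N_0/N_*$, (5.1) and (5.4) bound the excess risk by
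$$\lambda_*L^2\Bigl\{(1+o(1))\,t^{2\beta}-\Bigl(\frac{2\beta}{3\beta+1}-o(1)\Bigr)t^{3\beta+1}+o(1)\Bigr\}.$$
The supremum of the expression in braces over $t\ge0$ tends to $(\beta+1)/(3\beta+1)$.

*Lower bound.* We follow the Bayesian method of Pinsker (1980), with a prior on the operator as well. Let $J=\int_0^1\psi(1-\psi)^{-1/2}\,dt$. The function $F\circ\psi$ is absolutely continuous and vanishes at $1$. Almost everywhere,
$$t\,(F\circ\psi)'=3\beta F(\psi)-\beta\psi(1-\psi)^{-1/2}.$$
Integration by parts gives $\beta J=(3\beta+1)I$. By (5.1), $G(N_*)=\lambda_*L^2/J$.

Fix $0<\eta<1$, and let $I_\eta,J_\eta$ be the integrals $I,J$ restricted to $[0,1-\eta]$. For $k\le K=\lfloor(1-\eta)N_*\rfloor$, set
$$\psi_k=\psi(k/N_*),\qquad\bar b_k=\frac{\sigma}{\sqrt{\lambda_*\psi_k}},\qquad t_k=\sqrt{\lambda_*(1-\psi_k)} .$$
Thus $\bar b_k$ is an endpoint of $[d_0k^{-\beta},d_1k^{-\beta}]$. Choose the following variables independently.

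* Draw $b_k$ from the $\cos^2$ density on the subinterval of length $2\sigma\log n$ that has $\bar b_k$ as an endpoint. This density has Fisher information $\pi^2/(\sigma\log n)^2$. By (H), the subinterval fits, and $b_k=(1+o(1))\bar b_k$.
* Draw $\mu_k$ from $\mathcal N(0,\varepsilon^2/t_k)$.

Set $\theta_k=\mu_k/b_k$ for $k\le K$. For $k>K$, set $\theta_k=0$ and $b_k=d_0k^{-\beta}$. The oracle risk is then at most $V_K$.

Up to a factor $1+o(1)$, $\|\theta\|^2$ equals $\sum_k\mu_k^2/\bar b_k^2$. This is a weighted chi-square sum with mean $(1+o(1))L^2J_\eta/J$ and weights at most $CL^2/N_*$. Since $J_\eta<J$, the event $\{\|\theta\|>L\}$ is negligible.

Projecting an estimator onto the ball does not increase its regret, so we may assume $\|\bar\theta\|\le L$. The negligible event then contributes $o(\lambda_*L^2)$ to the Bayes risk. Therefore
$$\inf_{\bar\theta}\operatorname{Reg}(\bar\theta)\ge\sum_{k\le K}\bigl\{\mathbb E\operatorname{Var}(\theta_k\mid x,y)-\varepsilon^2\,\mathbb Eb_k^{-2}\bigr\}-o(\lambda_*L^2),\tag{5.5}$$
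where the expectations now include the prior.

The pairs $(\mu_k,y_k)$ and $(b_k,x_k)$ are independent. It follows that
$$\mathbb E\operatorname{Var}(\theta_k\mid x,y)=\frac{\varepsilon^2}{1+t_k}\,\mathbb Eb_k^{-2}+\frac{\varepsilon^2}{t_k(1+t_k)}\,\mathbb E\operatorname{Var}(b_k^{-1}\mid x_k).$$
The van Trees inequality (Gill and Levit, 1995) gives
$$\mathbb E\operatorname{Var}(b_k^{-1}\mid x_k)\ge\frac{(\mathbb Eb_k^{-2})^2}{\sigma^{-2}+\pi^2(\sigma\log n)^{-2}}=(1+o(1))\,\sigma^2\bar b_k^{-4}.$$
Hence the $k$th term of (5.5) is at least
$$\frac{G(N_*)}{N_*}\Bigl\{\frac{\psi_k^2}{\sqrt{1-\psi_k}}-F(\psi_k)-o(1)\Bigr\}=\frac{G(N_*)}{N_*}\Bigl\{\frac{\psi_k}{\sqrt{1-\psi_k}}-2F(\psi_k)-o(1)\Bigr\}.$$
These terms sum to $\lambda_*L^2\{(J_\eta-2I_\eta)/J-o(1)\}$. As $\eta\to0$, the constant tends to
$$1-\frac{2I}{J}=\frac{\beta+1}{3\beta+1}.\qquad\square$$
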